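# TWO IS ENOUGH: EVERY GAME HAS A PAIRWISE TWIN WITH THE SAME SHAPLEY VALUES AND VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley variance has been proposed as a way to expose interactions that Shapley values hide. We ask which variance vectors can occur, and what they reveal about the interactions that produced them. We prove that every game has a *pairwise twin*: a game with only two-player interactions and exactly the same Shapley values and variances. No variance vector can therefore certify an interaction among three or more players. The attainable vectors form a closed convex cone, which we describe exactly. In particular, one player's variance is at most $d/2$ times the total of the other $d-1$ variances, and this is sharp. Among semivalues, twins always exist precisely for Beta Shapley and its limits, which include Banzhaf. Finally, we show that the fourth moment does detect order. The largest kurtosis of a marginal contribution in a game of order $k$ is $9^k$, up to polynomial factors in $k$. Hence Monte Carlo estimates the Shapley variances of bounded-order games to relative error from a number of permutations independent of $d$.

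## 1 INTRODUCTION

An explanation compresses a game $f:2^{[d]}\to\mathbb R$ into a few numbers per player. These usually describe the marginal contribution $\Delta_i f(S)=f(S\cup\{i\})-f(S)$, where $S$ is the set of players preceding $i$ in a uniformly random order. Its mean is the Shapley value $\phi_i(f)$ (Shapley, 1953). Its variance is the *Shapley variance* $\sigma_i^2(f)$ (Kargin, 2005).

Anonymous (2027) makes the variance practical to compute and proposes displaying it beside the value, since a positive variance shows that a player interacts with others. A reader of this display sees all $d$ variances together, and they constrain one another. For example, the marginal contributions along a permutation sum to a constant, so

$$\sigma_i\le\sum_{j\ne i}\sigma_j. \tag{1}$$

This is not the only constraint. The variance vector $(4,1,1)$ satisfies (1), but we will see that no game produces it, while $(3,1,1)$ is attainable.

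**Which variance vectors are possible, and do any of them require higher-order interactions?** One might expect the $2^d$ coefficients of a general game to create patterns that pairs cannot. We show that they create none.

### 1.1 Our Contributions

We prove that **every game has a pairwise twin** (Theorem 3.1). The twin is obtained from the values and variances alone, through a convex problem in $d$ variables.

We then **determine all attainable variance vectors** (Theorem 4.1). When the sum in (1) is spread over many players, its correct coefficient is $1/\sqrt2$ (Theorem 4.2). A positive vector on the boundary of the attainable set forces the game to be pairwise (Theorem 4.3). Variances can thus prove the absence of higher-order interactions, but never their presence.

Twins depend on the coalition distribution: **among semivalues, their existence characterizes the Beta family and its limits** (Theorem 5.1).

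Lastly, we prove a **Bonami lemma for the Shapley distribution with the optimal base 9** (Theorem 6.1). It turns kurtosis into a certificate of interaction order.

### 1.2 Related Work

Kargin (2005) introduced Shapley variance and established its basic properties. Ortmann (2016) computed it for quadratic games. Anonymous (2027) gives formulas for arbitrary polynomial games, proves that approximation needs $\Omega(2^d)$ queries in general, and suggests studying higher moments. These works compute variances from a game. We know of no earlier characterization of the vectors that arise, or dimension-free bound on marginal kurtosis.

Bilodeau et al. (2024) and Fried (2026) study what linear attributions cannot reveal. The Shapley values of any game are matched by an additive game. Matching variances as well requires solving $d$ coupled quadratic equations.

We borrow several tools. The polynomial expansion is that of Owen (1972). Our convexity argument is an instance of a criterion of Dymarsky (2014, Comment 4 and Section 3.1) for quadratic maps, and the work lies in verifying its hypothesis. El-Dakkak & Peccati (2008) characterize Beta mixtures and independent sequences by a different property, Hoeffding decomposability. Identifying a distribution from the extremal function of its Poincaré inequality goes back to Borovkov & Utev (1984).

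Bonami (1970) bounds the kurtosis of degree-$n$ polynomials of uniform bits by $9^n$. The sharp version for biased bits is due to Latała and Oleszkiewicz (see O'Donnell, 2014, Chapter 10). Its constant diverges as the bias approaches zero or one, so it does not directly cover the Shapley distribution, which mixes all biases.

## 2 PRELIMINARIES

**Definition 2.1 (Order).** Write $f(S)=\sum_{T\subseteq S}m(T)$. The *order* of $f$ is the largest $|T|$ with $m(T)\ne0$. A game is *pairwise* if its order is at most two.

**Definition 2.2 (Mixing Measure).** Given a probability measure $\mu$ on $[0,1]$, draw $p\sim\mu$ and include each $j\ne i$ in $S$ independently with probability $p$. The mean of $\Delta_i f(S)$ is a *semivalue* (Dubey et al., 1981). Two games are *twins* if every player's marginal contribution has the same mean and variance in both.

Uniform $\mu$ gives the Shapley distribution and is our default. Beta measures give Beta Shapley (Kwon & Zou, 2022), and the point mass at $1/2$ gives Banzhaf.

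Let $x_j=\mathbf 1[j\in S]$, $w=p(1-p)$, and $F_B(p)=\sum_{T\supseteq B}m(T)p^{|T|-|B|}$. Expanding each monomial around $p$ gives

$$\Delta_i f=\sum_{B\ni i}F_B(p)\prod_{j\in B\setminus\{i\}}(x_j-p),\qquad F_i'=\sum_{j\ne i}F_{ij}. \tag{2}$$

The products are orthogonal given $p$. With $W_B=\mathbb E[w^{|B|-1}F_B^2]$, the law of total variance yields

$$\sigma_i^2(f)=\operatorname{Var}(F_i)+\sum_{j\ne i}\mathbb E[wF_{ij}^2]+\sum_{B\ni i,\ |B|\ge3}W_B. \tag{3}$$

For a pairwise game, collect the interactions $c_{ij}=m(\{i,j\})$ in a vector $c$ indexed by unordered pairs, and let $r_i(c)=\sum_{j\ne i}c_{ij}$. If $\mathbb E[w]>0$, then (3) becomes $\sigma_i^2=\mathbb E[w]\,v_i(c)$, where

$$v_i(c)=\sum_{j\ne i}c_{ij}^2+\gamma\,r_i(c)^2,\qquad \gamma=\frac{\operatorname{Var}(p)}{\mathbb E[w]}. \tag{4}$$

For the Shapley distribution, $\mathbb E[w]=1/6$ and $\gamma=1/2$.

**Definition 2.3 (Variance Cone).** Let $K\subseteq\mathbb R^d$ be the set of finite sums of vectors $v(c)$. For $\lambda\in\mathbb R^d$, let $Q_\lambda$ be the symmetric matrix with $c^\top Q_\lambda c=\lambda\cdot v(c)$. The dual cone of $K$ is $K^*=\{\lambda:Q_\lambda\succeq0\}$.

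## 3 MATCHING SHAPLEY VARIANCES

**Theorem 3.1 (Pairwise Twins).** *Every game has a pairwise twin. The set of Shapley variance vectors of $d$-player games is the closed convex cone $K$.*

We first reproduce the variances with several pairwise games, and then merge these into one.

### 3.1 From One Game to Several Pairwise Games

**Lemma 3.2 (Pairwise Decomposition; proof in Appendix A.1).** *If $\mu$ is a Beta measure, then $\boldsymbol\sigma^2(f)\in K$ for every game $f$.*

The proof expands $F_{ij}$ in derivatives of orthogonal polynomials. Each term contributes an expression like (4), with a coefficient of at most $\gamma$ on $r_i^2$.

### 3.2 From Several Pairwise Games to One

Adding games does not add their variances, and the image of a quadratic map need not be convex. We obtain convexity from a sign property of the null vectors of $Q_\lambda$.

Fix $\lambda_2,\dots,\lambda_d>0$ and let $\lambda(t)=(-t,\lambda_2,\dots,\lambda_d)$ for $t\ge0$. Define a symmetric matrix indexed by $\{2,\dots,d\}$:

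$$Z(t)_{jk}=-\frac1{\lambda_j+\lambda_k}\quad(j\ne k),\qquad Z(t)_{jj}=\frac{\lambda_j-t}{\lambda_j+t}\Bigg(\frac1{\gamma\lambda_j}+\sum_{k\ne1,j}\frac1{\lambda_j+\lambda_k}\Bigg). \tag{5}$$

**Lemma 3.3 (Positive Null Vectors; proof in Appendix A.2).** *Let $d\ge3$ and $\gamma>0$. There is a $t^*$ with $0<t^*<\min_{j\ge2}\lambda_j$ such that*

$$Q_{\lambda(t)}\succeq0\iff t\le t^*\iff Z(t)\succeq0.$$

*For $t<t^*$, the matrix $Q_{\lambda(t)}$ is positive definite. At $t^*$, its kernel is spanned by one vector $u$, and $r_i(u)>0$ for every $i$.*

The entries of $u$ can have both signs. Positivity of its row sums is enough to make $\mathbf 1^\top Q_\lambda^{-1}\mathbf 1$ a barrier function for $K^*$.

**Lemma 3.4 (Hidden Convexity; proof in Appendix A.3).** *Let $d\ge3$ and $\gamma>0$. Then $K$ is closed, and every $s\in K$ equals $v(c)$ for a single $c$. If $s$ is interior to $K$, the convex function*

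$$\Psi(\lambda)=\lambda\cdot s+\mathbf 1^\top Q_\lambda^{-1}\mathbf 1$$

*attains its minimum over $\{\lambda:Q_\lambda\succ0\}$, and $c=Q_\lambda^{-1}\mathbf 1$ at a minimizer satisfies $v(c)=s$.*

**Algorithm 1** Pairwise twin

**Require:** $f(\emptyset)$, Shapley values $\boldsymbol\phi$, and variances $\boldsymbol\sigma^2$ in the interior of $K$.

1. Set $s\leftarrow6\boldsymbol\sigma^2$ and find a minimizer $\lambda$ of $\Psi$.
2. Set $c\leftarrow Q_\lambda^{-1}\mathbf 1$.
3. **return** $g(S)=f(\emptyset)+\sum_{i\in S}\big(\phi_i-r_i(c)/2\big)+\sum_{\{i,j\}\subseteq S}c_{ij}$.

*Proof of Theorem 3.1.* For $d\le2$, every game is pairwise and $K$ is a point or a ray. For $d\ge3$, Lemmas 3.2 and 3.4 give $c$ with $v(c)=6\boldsymbol\sigma^2(f)$. The game in line 3 then has the required values and variances. Lemma 3.4 also shows that every point of $K$ is attained. □

**Paired sampling.** Anonymous (2027, Corollary 5.2) shows that pairing helps Monte Carlo exactly when the odd part of a game has less total variance than the even part. The odd part of a pairwise game has order at most one, and so has zero variance. Every nonzero variance vector is therefore shared by a game on which pairing removes all error.

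## 4 CHARACTERIZING SHAPLEY VARIANCES

Throughout this section, $d\ge3$ and $\gamma=1/2$. Proofs are in Appendix B.

**Theorem 4.1 (Attainable Variances).** *Define*

$$\Phi(s_2,\dots,s_d)=\inf\Big\{\sum_{j\ge2}\lambda_js_j:\ \lambda_2,\dots,\lambda_d>0,\ Z(1)\succeq0\Big\}.$$

*A vector $s\ge0$ is the Shapley variance vector of a game if and only if $s_i\le\Phi\big((s_j)_{j\ne i}\big)$ for every $i$.*

The next result approximates this condition in closed form.

**Theorem 4.2 (Sharp Polygon Inequality).** *For $\sigma_1,\dots,\sigma_d\ge0$, let $A_i=\sum_{j\ne i}\sigma_j$ and $M_i=\max_{j\ne i}\sigma_j$. If the $\sigma_i^2$ are the Shapley variances of a game, then*

$$\sigma_i^2\le\frac{A_i(A_i+M_i)}2\qquad\text{and}\qquad\sigma_i^2\le\frac d2\sum_{j\ne i}\sigma_j^2. \tag{6}$$

*For every $d$, some game with positive variances attains both bounds at $i=1$. Conversely, if $\sigma_i^2\le A_i^2/2$ for every $i$, then some game has these variances.*

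For three players, the extremal game is $3x_1x_2+3x_1x_3-x_2x_3$, with variances $(6,2,2)$. These three numbers determine its interactions up to a common sign.

**Theorem 4.3 (What Variances Reveal About Order).** *Let $s\in K$ have positive coordinates.*

1. *If $s$ is interior to $K$, then games of every order $2,\dots,d$ have variances $s$.*
2. *If $s$ is on the boundary of $K$, then every game with variances $s$ is pairwise, and its interaction vector is unique up to sign.*

## 5 CHANGING THE COALITION DISTRIBUTION

Counting parameters might suggest that twins always exist, since there are $\binom d2$ unknowns and only $d$ equations. That count is the same for every semivalue, but the conclusion fails for most of them.

**Theorem 5.1 (Twins Characterize Beta Shapley; proof in Appendix C).** *The following are equivalent for a mixing measure $\mu$.*

1. *Every game, with any number of players, has a pairwise twin under $\mu$.*
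2. *The measure $\mu$ is a Beta measure, a point mass, or supported on $\{0,1\}$.*

Under every other semivalue, some variance vector certifies an interaction of order at least three.

## 6 DETECTING ORDER WITH HIGHER MOMENTS

We return to the Shapley distribution. Theorem 3.1 cannot extend to three moments. In a pairwise game, complementing the context negates $\Delta_i f-\phi_i$, so the third central moment vanishes. In the game $x_1x_2x_3$, marginal contributions are Bernoulli with mean $1/3$, and it does not vanish.

The kurtosis $\kappa_i=\mathbb E[(\Delta_i f-\phi_i)^4]/\sigma_i^4$ can certify arbitrarily high order.

**Theorem 6.1 (Bonami Lemma for the Shapley Distribution; proof in Appendix D).** *If $f$ has order at most $k$ and $\sigma_i>0$, then $\kappa_i\le k^29^k$. For every $k\ge2$, some game of order $k$ has $\kappa_1\ge9^{k-1}/k^2$.*

Kurtosis also governs estimation. The sample variance from $N\ge2$ independent permutations has mean squared error $\sigma_i^4\big(\kappa_i-1+\frac2{N-1}\big)/N$ (Anonymous, 2027, Lemma B.1). Hence:

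**Corollary 6.2.** *For a game of order at most $k$, the permutation estimator satisfies, for every player $i$,*

$$\mathbb E\big[(\hat\sigma_i^2-\sigma_i^2)^2\big]\le\frac{k^29^k+1}{N}\,\sigma_i^4.$$

Thus $O(dk^29^k/\epsilon^2)$ queries give relative root mean squared error $\epsilon\le1$ for each player, with no bound on the values or sparsity of $f$. This covers interventional games of depth-$k$ tree ensembles with any number of trees and background points.

## LIMITATIONS AND FUTURE WORK

A twin matches two moments per player. It need not approximate the original game or inherit monotonicity or a bounded range, so variances may reveal more under such assumptions. Characterizing the attainable vectors for monotone games is a natural next problem, as is the same question for the full covariance matrix of marginal contributions. Theorem 6.1 determines the exponential rate but leaves a polynomial gap.

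## A CONSTRUCTING THE TWIN

Let $\delta^{ij}$ be the interaction vector with a single one at the pair $\{i,j\}$. Let $e_B\in\mathbb R^d$ be the indicator of $B$. Then $v(\delta^{ij})=(1+\gamma)e_{\{i,j\}}$, which has two consequences.

- Every $e_B$ with $|B|\ge2$ lies in $K$, since $(|B|-1)e_B=\sum_{\{i,j\}\subseteq B}e_{\{i,j\}}$.
- Every $\lambda\in K^*$ satisfies $\lambda_i+\lambda_j\ge0$ for $i\ne j$. So either $\lambda\ge0$, or $\lambda$ has the form $\lambda(t)$ with $t>0$ after relabeling.

### A.1 Pairwise Decomposition

*Proof of Lemma 3.2.* For $\mu=\mathrm{Beta}(\alpha,\beta)$, we have $\gamma=1/(\alpha+\beta)$. Let $J_\ell$ be the degree-$\ell$ Jacobi polynomial orthogonal for $\mu$. Its differential equation and integration by parts give, for every polynomial $G$,

$$\mathbb E[wJ_\ell'G']=\ell(\ell+\alpha+\beta-1)\,\mathbb E[J_\ell G].$$

For $\ell\ge1$, normalize so that $\mathbb E[w(J_\ell')^2]=1$. Then the $J_\ell'$ are orthonormal for $w\,d\mu$, and

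$$\mathbb E[J_\ell^2]=\theta_\ell\gamma,\qquad\theta_\ell=\frac{\alpha+\beta}{\ell(\ell+\alpha+\beta-1)}\in(0,1].$$

Expand $F_{ij}=\sum_{\ell=1}^{d-1}c^{(\ell)}_{ij}J_\ell'$. By (2), $F_i$ equals $\sum_\ell r_i(c^{(\ell)})J_\ell$ plus a constant. So $\operatorname{Var}(F_i)=\gamma\sum_\ell\theta_\ell\, r_i(c^{(\ell)})^2$, and (3) becomes

$$\boldsymbol\sigma^2(f)=\sum_{\ell=1}^{d-1}\Big[\theta_\ell\,v(c^{(\ell)})+(1-\theta_\ell)\sum_{i<j}\big(c_{ij}^{(\ell)}\big)^2e_{\{i,j\}}\Big]+\sum_{|B|\ge3}W_B\,e_B. \tag{7}$$

Every term lies in $K$. □

### A.2 Positive Null Vectors

*Proof of Lemma 3.3.* By (4),

$$c^\top Q_\lambda c=\sum_{i<j}(\lambda_i+\lambda_j)c_{ij}^2+\gamma\sum_i\lambda_ir_i^2,\qquad (Q_\lambda c)_{ij}=(\lambda_i+\lambda_j)c_{ij}+\gamma(\lambda_ir_i+\lambda_jr_j). \tag{8}$$

**The threshold.** We have $Q_{\lambda(0)}\succ0$ and $c^\top Q_{\lambda(t)}c=c^\top Q_{\lambda(0)}c-t\,v_1(c)$. Define $t^*>0$ by $1/t^*=\max_{c\ne0}v_1(c)/(c^\top Q_{\lambda(0)}c)$. Then $Q_{\lambda(t)}$ is positive definite below $t^*$, singular and positive semidefinite at $t^*$, and not positive semidefinite above it.

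Testing on $\delta^{1j}$ gives $t^*\le\lambda_j$. Equality would put $\delta^{1j}$ in the kernel. But for $k\notin\{1,j\}$, (8) gives $(Q_{\lambda(t^*)}\delta^{1j})_{1k}=-\gamma t^*\ne0$. Thus $t^*<\min_{j\ge2}\lambda_j$.

**The kernel.** Let $0\le t<\min_{j\ge2}\lambda_j$ and $\lambda=\lambda(t)$. Suppose $Q_\lambda c=0$ and put $y_i=\lambda_ir_i(c)$. Then

$$c_{ij}=-\gamma\,\frac{y_i+y_j}{\lambda_i+\lambda_j}. \tag{9}$$

Any $c$ and $y$ related by (9) satisfy

$$\sum_i\lambda_ir_i(c)=\sum_{i<j}(\lambda_i+\lambda_j)c_{ij}=-\gamma(d-1)\sum_iy_i. \tag{10}$$

Here the left side is $\sum_iy_i$, so this sum is zero. Substituting $y_1+y_j=-\sum_{k\ne1,j}y_k$ into (9), the equation $\lambda_jr_j=y_j$ for $j\ge2$ reads

$$\frac{y_j}{\gamma\lambda_j}=\sum_{k\ne1,j}\Big(\frac{y_k}{\lambda_j-t}-\frac{y_j+y_k}{\lambda_j+\lambda_k}\Big). \tag{11}$$

Set $z_j=(\lambda_j+t)y_j$. Multiply (11) by $\lambda_j-t$ and use $1-\frac{\lambda_j-t}{\lambda_j+\lambda_k}=\frac{\lambda_k+t}{\lambda_j+\lambda_k}$. The result is exactly $(Z(t)z)_j=0$.

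Conversely, suppose $Z(t)z=0$. Define $y_j=z_j/(\lambda_j+t)$ and $y_1=-\sum_{j\ge2}y_j$, and define $c$ by (9). Equation (11) gives $\lambda_jr_j(c)=y_j$ for $j\ge2$, and (10) then gives it for $j=1$. So $Q_\lambda c=0$. These two linear maps are inverse to each other, so the kernels are isomorphic.

**Positivity.** The matrix $Z(0)$ is strictly diagonally dominant with positive diagonal, hence positive definite. By the isomorphism, $Z(t)$ is nonsingular on $[0,t^*)$ and singular at $t^*$. Continuity gives $Z(t)\succeq0$ on $[0,t^*]$. Its diagonal entries strictly decrease in $t$, so it is not positive semidefinite beyond $t^*$.

All off-diagonal entries of $Z(t^*)$ are negative. Apply the Perron–Frobenius theorem to $aI-Z(t^*)$ for large $a$. It shows that the kernel of $Z(t^*)$ is spanned by a positive vector $z$. The corresponding $u$ has $r_j(u)=y_j/\lambda_j>0$ for $j\ge2$, and $r_1(u)=\sum_{j\ge2}y_j/t^*>0$. □

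### A.3 Hidden Convexity

*Proof of Lemma 3.4.* Let $s$ be interior to $K$. Let $\Omega=\{\lambda:Q_\lambda\succ0\}$, a nonempty open convex subset of $K^*$. For some $\epsilon>0$, the closed ball of radius $\epsilon$ around $s$ lies in $K$. Thus $\Psi(\lambda)\ge\lambda\cdot s\ge\epsilon\|\lambda\|$ on $\Omega$, and sublevel sets are bounded.

At a boundary point $\bar\lambda$ of $\Omega$, the matrix $Q_{\bar\lambda}$ is singular and positive semidefinite. It has a null vector $u$ with $\mathbf 1^\top u>0$:

- If $\bar\lambda\ge0$, then by (8) singularity requires two zero coordinates $i,j$. Take $u=\delta^{ij}$.
- Otherwise, Lemma 3.3 gives $u$ with $\mathbf 1^\top u=\frac12\sum_ir_i(u)>0$.

By Cauchy–Schwarz, as $\lambda\to\bar\lambda$ within $\Omega$,

$$\mathbf 1^\top Q_\lambda^{-1}\mathbf 1\ge\frac{(\mathbf 1^\top u)^2}{u^\top Q_\lambda u}\to\infty.$$

So $\Psi$ attains its minimum in $\Omega$. There, $0=\partial\Psi/\partial\lambda_i=s_i-v_i(Q_\lambda^{-1}\mathbf 1)$ for every $i$.

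For $d\ge3$, the vectors $e_{\{i,j\}}$ span $\mathbb R^d$. The interior of the convex set $K$ is therefore nonempty and dense in $\overline K$. The image of $v$ is closed because $\sum_iv_i(c)\ge2\|c\|^2$. It contains the interior of $K$ and is contained in $K$, so it equals both $K$ and $\overline K$. □

## B THE VARIANCE CONE

*Proof of Theorem 4.1.* Since $K$ is a closed convex cone, $s\in K$ exactly when $\lambda\cdot s\ge0$ for all $\lambda\in K^*$. For $s\ge0$, only $\lambda$ with a negative coordinate matter. After relabeling and scaling, these are the vectors $\lambda(1)$ with $Z(1)\succeq0$, by Lemma 3.3. □

**Lemma B.1 (Explicit Constraints).** *Let $d\ge3$ and $\gamma>0$. Suppose $\nu_2,\dots,\nu_d>0$ satisfy $\nu_j+\gamma\sum_{k\ne1,j}\nu_k\le1$ for every $j\ge2$. Then $s_1\le\sum_{j\ge2}s_j/\nu_j$ for all $s\in K$. In particular,*

$$s_1\le\big(1+\gamma(d-2)\big)\sum_{j\ge2}s_j. \tag{12}$$

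*Proof.* Take $\lambda_j=1/\nu_j$ and $z_j=1+\nu_j$. Since $(\nu_j+\nu_k)/(\lambda_j+\lambda_k)=\nu_j\nu_k$, equation (5) gives

$$(Z(1)z)_j=\frac{\nu_j}\gamma\Big(1-\nu_j-\gamma\sum_{k\ne1,j}\nu_k\Big)\ge0.$$

With $D=\operatorname{diag}(z)$, the matrix $DZ(1)D$ has negative off-diagonal entries and nonnegative row sums. It is therefore positive semidefinite, and Lemma 3.3 gives $\lambda(1)\in K^*$. Taking all $\nu_j=1/(1+\gamma(d-2))$ gives (12). □

*Proof of Theorem 4.2.* By symmetry, take $i=1$ and write $A=A_1$. The second bound in (6) is (12). For the first, apply Lemma B.1 with $\nu_j=2\sigma_j/(A+M_1)$. If some $\sigma_j$ vanishes, form these weights from $\sigma_j+\epsilon$ and let $\epsilon\to0$.

For sharpness, take $c_{1j}=d$ and $c_{jk}=-1$ for $j,k\ge2$. Then $r_j=2$ and $v_j=d(d+1)$ for $j\ge2$, while $v_1=\frac12(d-1)d^2(d+1)$. Both bounds hold with equality.

For the converse, it suffices to show $\lambda\cdot\boldsymbol\sigma^2\ge0$ for $\lambda\in K^*$ with $\lambda_1<0$. If $A=0$, then all $\sigma_i$ vanish. Otherwise, put $R=\sum_{j\ge2}\sigma_j^2$ and

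$$c_{1j}=\frac{\sigma_jA}{\sqrt{A^2+R}},\qquad c_{jk}=-\frac{\sigma_j\sigma_k}{\sqrt{A^2+R}}\qquad(j,k\ge2).$$

Then $r_j=\sigma_j^2/\sqrt{A^2+R}$ for $j\ge2$, and

$$v_j(c)=\sigma_j^2\,\frac{A^2+R-\sigma_j^2/2}{A^2+R}\le\sigma_j^2,\qquad v_1(c)=\frac{A^2R+A^4/2}{A^2+R}\ge\frac{A^2}2\ge\sigma_1^2.$$

Since $\lambda_1<0<\lambda_j$, we get $\lambda\cdot\boldsymbol\sigma^2\ge\lambda\cdot v(c)\ge0$. □

*Proof of Theorem 4.3.* Let $s$ be interior. Theorem 3.1 covers order two, so let $h$ be any game of order $k\ge3$. Since $J_1'$ is a nonzero constant, adding a pairwise game changes only $c^{(1)}$ in (7), and can give it any value. We may therefore assume that $h$ has $c^{(1)}=0$. For every pairwise $g$, (7) then gives

$$\boldsymbol\sigma^2(g+\epsilon h)=\boldsymbol\sigma^2(g)+\epsilon^2\boldsymbol\sigma^2(h).$$

For small $\epsilon>0$, choose $g$ with variances $s-\epsilon^2\boldsymbol\sigma^2(h)\in K$. The game $g+\epsilon h$ has order $k$ and variances $s$.

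Now let $s$ be on the boundary, and take a nonzero $\lambda\in K^*$ with $\lambda\cdot s=0$. Since $s$ is positive, $\lambda$ has a negative coordinate. By Lemma 3.3, its absolute value is smaller than every other coordinate. Hence $\lambda\cdot e_B>0$ whenever $|B|\ge2$.

Suppose $\boldsymbol\sigma^2(f)=s$, and take the inner product of (7) with $\lambda$. The terms are nonnegative and sum to zero. So for $|B|\ge3$ we have $W_B=0$, which gives $F_B\equiv0$ and $m(B)=F_B(0)=0$. Thus $f$ is pairwise. Its interaction vector is nonzero and lies in $\ker Q_\lambda$, which is a line by Lemma 3.3. The variances fix the point on this line up to sign. □

## C OTHER SEMIVALUES

*Proof of Theorem 5.1.* Adding an additive game shifts the means arbitrarily and preserves the variances, so only variances need to be matched. We may assume $d\ge3$.

**Sufficiency.** For Beta measures, use Lemmas 3.2 and 3.4.

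For a point mass in $(0,1)$, we have $\gamma=0$, and (3) is a nonnegative combination of the vectors $e_{\{i,j\}}$. Every such combination has the form $v(c)=\sum_{i<j}c_{ij}^2e_{\{i,j\}}$.

For $\mu$ supported on $\{0,1\}$, (3) gives $\sigma_i^2=\operatorname{Var}(p)\,(F_i(1)-F_i(0))^2$. In a pairwise game, $F_i(1)-F_i(0)=r_i(c)$. The map $c\mapsto r(c)$ is onto $\mathbb R^d$.

**Necessity.** Suppose twins always exist, $\operatorname{Var}(p)>0$, and $\mathbb E[w]>0$. We show that $\mu$ is a Beta measure. By assumption, the variances of every game satisfy (12).

Fix a polynomial $G$, choose $H$ with $H'=pG'$, and let $n=d-1$ be large. Form $\tilde G$ from $G$ by replacing each power $p^a$ with the average of all squarefree degree-$a$ monomials in $x_2,\dots,x_d$. Form $\tilde H$ likewise. Differentiating $\tilde G$ in $b$ distinct variables and evaluating at $(p,\dots,p)$ gives $G^{(b)}(p)/[n(n-1)\cdots(n-b+1)]$.

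For the game $f=x_1\tilde G-\tilde H$ and each $j\ge2$, it follows that

$$F_1=G,\qquad F_j=\frac{pG'-H'}n=0,\qquad F_{1j}=\frac{G'}n.$$

Every remaining set $B\ni j$ has $b=|B\setminus\{1\}|\ge2$. For each $b$ there are $O(n^{b-1})$ such sets. They have $F_B=O(n^{-b})$ uniformly in $p$, and $F_B=0$ if $b>\deg G+1$. Thus (3) gives

$$\sigma_1^2\ge\operatorname{Var}(G),\qquad\sigma_j^2=n^{-2}\,\mathbb E[w(G')^2]+O(n^{-3}).$$

Substituting in (12) and letting $n\to\infty$ shows that

$$\gamma\,\mathbb E[w(G')^2]-\operatorname{Var}(G)\ge0$$

for every polynomial $G$. This nonnegative quadratic form vanishes at $G=p$, by the definition of $\gamma$. Its bilinear form therefore vanishes on $(p,p^a)$ for every $a\ge1$. Writing $\mu_a=\mathbb E[p^a]$, we obtain

$$\mu_{a+1}-\mu_1\mu_a=\gamma a(\mu_a-\mu_{a+1}).$$

With $\alpha=\mu_1/\gamma>0$ and $\beta=(1-\mu_1)/\gamma>0$, this says $\mu_{a+1}=\mu_a(\alpha+a)/(\alpha+\beta+a)$. These are the moments of $\mathrm{Beta}(\alpha,\beta)$, and moments determine a measure on $[0,1]$. □

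## D FOURTH MOMENTS

*Proof of Theorem 6.1.* Let $g=\Delta_i f-\phi_i$ and $n=k-1$. By (2),

$$g=\sum_UG_U(p)\prod_{j\in U}(x_j-p),\qquad \mathbb E[g^2]=\sum_U\int_0^1w^{|U|}G_U^2\,dp,$$

where $|U|\le n$ and $G_U$ is a polynomial of degree at most $n-|U|$.

**A fixed bias.** We first recall the biased Bonami inequality, with its short proof. Fix $p\in(0,1)$ and set $C=1+w^{-1/2}\ge3$. The variable $\chi=(x_j-p)/\sqrt w$ has third moment $\tau$ and fourth moment $\tau^2+1$, where $\tau^2=1/w-4=(C-3)(C+1)$. For real $a,b$,

$$(a^2+Cb^2)^2-\mathbb E(a+b\chi)^4=2b^2\big[(C-3)a^2-2\tau ab+(C+1)b^2\big]\ge0,$$

because the bracket has discriminant zero. If $a,b$ are functions of the other bits, this gives $\|a+b\chi\|_4^2\le\|a^2+Cb^2\|_2\le\|a\|_4^2+C\|b\|_4^2$. Induction on the number of bits yields

$$\mathbb E[g^4\mid p]^{1/2}\le\sum_UC^{|U|}w^{|U|}G_U(p)^2. \tag{13}$$

**Comparing biases.** Let $P_\ell$ be the Legendre polynomial. For $0\le a\le\ell$, define

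$$Y_{\ell,a}(p)=\sqrt{(2\ell+1)\frac{(\ell-a)!}{(\ell+a)!}}\;(4w)^{a/2}P_\ell^{(a)}(2p-1).$$

We use three classical facts (Whittaker & Watson, 1927, Chapter XV).

1. For fixed $a$, the functions $Y_{\ell,a}$ are orthonormal in $L^2[0,1]$.
2. The addition theorem gives $\sum_{a=-\ell}^{\ell}Y_{\ell,|a|}(p)^2e^{\mathrm ia\varphi}=(2\ell+1)P_\ell(1-4w+4w\cos\varphi)$.
3. Laplace's integral gives $P_\ell(y)\le\big(y+\sqrt{y^2-1}\big)^\ell$ for $y\ge1$.

The second fact is an identity of Laurent polynomials in $\zeta=e^{\mathrm i\varphi}$, so it also holds at $\zeta=C$. There the argument of $P_\ell$ is

$$1+\frac{2w(C-1)^2}C=1+\frac2C\le\frac53.$$

All terms on the left are then nonnegative, so the third fact gives

$$C^a\,Y_{\ell,a}(p)^2\le(2\ell+1)3^\ell. \tag{14}$$

For $a=|U|$, the function $w^{a/2}G_U$ lies in the span of $Y_{a,a},\dots,Y_{n,a}$. By the first fact and Cauchy–Schwarz,

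$$w^aG_U(p)^2\le\Big(\sum_{\ell=a}^nY_{\ell,a}(p)^2\Big)\int_0^1w^aG_U^2\,dp.$$

Combining this with (13) and (14), we get for every $p\in(0,1)$

$$\mathbb E[g^4\mid p]^{1/2}\le\mathbb E[g^2]\sum_{\ell=0}^n(2\ell+1)3^\ell=(n3^{n+1}+1)\,\mathbb E[g^2]\le k3^k\,\mathbb E[g^2].$$

Squaring and integrating over $p$ proves $\kappa_i\le k^29^k$.

**Sharpness.** We adapt the standard example for uniform bits. Let $\xi_j=x_{2j}-x_{2j+1}$ for $j\in[L]$. Take $f=x_1g$ with

$$g=\sum_{T\subseteq[L],\ |T|=n}\ \prod_{j\in T}\xi_j .$$

This game has order $k=n+1$, and $\Delta_1f=g$. Given $p$, the $\xi_j$ are independent and symmetric with variance $2w$. So $\mathbb E[g]=0$ and $\mathbb E[g^2]=\binom Ln\mathbb E[(2w)^n]$.

Every term in the expansion of $\mathbb E[g^4]$ is nonnegative. Keep the quadruples $(T_1,\dots,T_4)$ in which each index appears exactly twice or not at all. For each triple $a+b+c=n$, consider those with

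$$|T_1\cap T_2|=|T_3\cap T_4|=a,\quad|T_1\cap T_3|=|T_2\cap T_4|=b,\quad|T_1\cap T_4|=|T_2\cap T_3|=c.$$

There are $L(L-1)\cdots(L-2n+1)/(a!\,b!\,c!)^2$ of them. Each contributes $\mathbb E[(2w)^{2n}]\ge\mathbb E[(2w)^n]^2$. Therefore

$$\liminf_{L\to\infty}\kappa_1\ge\sum_{a+b+c=n}\Big(\frac{n!}{a!\,b!\,c!}\Big)^2\ge\frac{9^n}{\binom{n+2}2}>\frac{9^{k-1}}{k^2}.$$

The middle step is Cauchy–Schwarz, and the last uses $k\ge2$. Any sufficiently large $L$ gives the required game. □
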